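# A Short Proof That the One-Neuron Network Implements a Damped Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A single softplus neuron fitted to a sum of $k$ orthonormal softplus neurons on Gaussian data settles on a damped average of them. At every critical point, its incoming vector points along the mean of the teacher vectors and has norm at most $1/\sqrt k$, and its outgoing weight is at least $k$. This is the main theorem of *Towards a Complete Theory of Neural Networks with Few Neurons*. We give a short, self-contained proof for every $k$ and every softplus parameter $\beta>0$. Damping follows from a single sign change of the residual, and averaging follows from the mean value theorem and the inequality $2\pi>4$.

## 1 Introduction

A student network with fewer neurons than its teacher has to compress the teacher. The extreme case, one student neuron, is already non-convex, and for softplus no closed form of the loss is known. Anonymous (n.d.), called the *source paper* below, nevertheless locates all of its critical points, through a long comparison of ratios of Gaussian averages. We ask: *"Is there a direct reason why one neuron must average and damp?"*

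There is one reason for each effect. If the student's norm exceeded all of its similarities with the teacher vectors, the residual, averaged over the directions orthogonal to the student, would change sign exactly once. Adjusting the norm and the outgoing weight together would then lower the loss. If two similarities differed, the derivative of the student–teacher potential would have to rise faster between them than the height of a Gaussian density permits.

The main result is Theorem 3.1, and its entire proof is in Appendices A and B.1. The remaining appendices treat the companion theorems of the source paper and are not needed for it.

### 1.1 Related Work

The source paper (Appendix C.3, about six pages) derives a fixed point equation relating the norm to the similarity. It proves that one side is monotone in the similarity, constructs the curve of solutions through four cases and the implicit function theorem, and compares this curve with the diagonal. The FKG inequality is applied six times. Our proof needs neither the curve nor the monotonicity in the similarity (Lemmas C.1 and C.2 there), and one sign argument replaces the six applications.

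The closest later work is Şimşek et al. (2023). Their Theorem 5.3 gives the same bounds for $\beta\le2$, also by the FKG inequality. They obtain equal similarities from a Lagrange condition and the injectivity of $u\mapsto\partial_ug(r,1,u)/u$, which they verify for $\beta\le 2$. We reach the same condition, but use the constraint $u_i^2+u_j^2\le1$ in place of injectivity, which covers every $\beta$. The alignment argument of the source paper has a gap (see Section 3), and we know of no earlier complete proof for $\beta>2$.

Several ingredients come from the source paper and are reproved here: the monotonicity of $\sigma'/\sigma$ and of $t\sigma'(t)/\sigma(t)$, and the tangent-line bound on the outgoing weight. That paper also uses monotone teacher-to-student ratios, at the similarities $u=1$ and $u=r$. Our shortcut is that the ratio is monotone for every $u<r$, by a one-line estimate. The sign argument is the classical one behind Chebyshev's integral inequality and Chebyshev systems (Karlin & Studden, 1966). The rule for differentiating in the correlation is due to Plackett (1954) and Price (1958).

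## 2 Preliminaries and Overview

Let $v_1,\dots,v_k\in\mathbb R^d$ be orthonormal and let $x\sim\mathcal N(0,I_d)$. Brackets denote averages, and $\langle\cdot\rangle_\xi$ is the average over $\xi$ alone. The teacher and the loss are
$$f^*(x)=\sum_{i=1}^k\sigma(v_i\cdot x),\qquad L(w,a)=\big\langle(a\sigma(w\cdot x)-f^*(x))^2\big\rangle .$$
A critical point is a zero of $\nabla L$ in $\mathbb R^d\times\mathbb R$. For $w\ne0$, we write $r=\|w\|$ for the norm and $u_i=w\cdot v_i/r$ for the similarities. For standard Gaussians $z,y$ with correlation $u$, define
$$g(r_1,r_2,u)=\langle\sigma(r_1z)\sigma(r_2y)\rangle,\qquad c(u)=\langle\sigma'(rz)\sigma'(y)\rangle .$$
We call $g$ the potential. The words "increasing" and "decreasing" are meant strictly.

Unless stated otherwise, $\sigma$ is the softplus
$$\sigma(t)=\tfrac1\beta\log(1+e^{\beta t}),\qquad\beta>0 .$$
It satisfies $\sigma(t)>\max\{0,t\}$, $\sigma''>0$ and $\sigma'(t)+\sigma'(-t)=1$, and $\sigma'$ rises from $0$ to $1$. Both $\sigma'$ and $\sigma''$ are bounded. This justifies differentiating under the averages below, as well as Gaussian integration by parts, $\langle xG(x)\rangle=\langle\nabla G(x)\rangle$ (Stein, 1981).

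## 3 The Critical Points of the One-Neuron Network

The main theorem consists of Theorem 3.4 of the source paper together with the damped-average formula stated after it.

**Theorem 3.1.** *Let $\sigma$ be the softplus with any $\beta>0$, and let $1\le k\le d$. Every critical point $(w,a)$ of $L$ satisfies*
$$w=\frac r{\sqrt k}\sum_{i=1}^kv_i,\qquad 0<r\le\frac1{\sqrt k},\qquad a\ge k .$$
*For $k=1$, the unique critical point is $(v_1,1)$.*

The loss attains its minimum (Remark B.2), so the theorem describes the optimal neuron in particular.

Theorem 3.2 of the source paper asserts equal similarities at fixed $r>0$ and $a\neq0$. It concerns the problem
$$\text{minimize }\ \tilde L(u)=-2a\sum_{i=1}^kg(r,1,u_i)\quad\text{subject to }\|u\|\le1, \tag{1}$$
and its hypotheses admit every potential for which $g$ and $\partial_ug$ increase in $u$. In that generality the assertion is false. The activation $\sigma(t)=e^t$ has the admissible potential $g=\exp\big((r_1^2+r_2^2)/2+r_1r_2u\big)$. For $k=2$, $r=3$ and $a>0$, we have $e^3+1>2e^{3/\sqrt2}$, so $(1,0)$ beats every point of the diagonal and the minimizer has unequal similarities. The proof given there differentiates along a chord of the ball, and that derivative need not vanish at a constrained optimum.

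The assertion does hold for the four activation functions to which the source paper applies it. By a critical point of (1) we mean a Karush–Kuhn–Tucker (KKT) point.

**Proposition 3.2.** *Let $\sigma$ be softplus, sigmoid or tanh, or let $\sigma$ be ReLU and $k\ge2$. The unique critical point of (1) is $u_1=\dots=u_k=\operatorname{sign}(a)/\sqrt k$.*

This also gives the formulas for the ReLU optimum in Theorem 3.3 of the source paper. We do not claim the list of non-optimal ReLU critical points given there, since Şimşek et al. (2023) find further ones.

**Corollary 3.3.** *Let $\sigma$ be ReLU, $h(s)=g(1,1,s)$ and $u=1/\sqrt k$. Every global minimum of $L$ has all similarities equal to $u$, satisfies $\|w\|a=kh(u)/h(1)$, and has loss*
$$k^2\big(h(0)-h(u)^2/h(1)\big)+k\big(h(1)-h(0)\big).$$

## 4 Neuron Splitting and the Hessian

For completeness we record the other theorem of the source paper (Theorem 4.1 there), which is independent of Section 3. Here $f(x|\theta)=\sum_ia_i\sigma(w_i\cdot x)$ has vector outgoing weights, the input distribution is arbitrary, and $L(\theta)=\langle C(f(x|\theta),f^*(x))\rangle$. The activation and the cost $C$ are twice differentiable, and we assume that derivatives pass under the average. Let $e(x)$ be the gradient of $C$ in its first argument at $(f(x|\theta),f^*(x))$, and set
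$$Y=\langle\sigma''(w_j\cdot x)(a_j\cdot e(x))\,xx^T\rangle,\qquad V=\langle\sigma'(w_j\cdot x)\,x\,e(x)^T\rangle .$$

**Theorem 4.1.** *At a critical point $\theta$, replace the neuron $(w_j,a_j)$ by the two neurons $(w_j,\mu a_j)$ and $(w_j,(1-\mu)a_j)$, where $\mu\in\mathbb R$. The eigenvalue signs of the new Hessian are those of $\nabla^2L(\theta)$ together with those of*
$$M=\begin{bmatrix}\mu(1-\mu)Y&-V\\-V^T&0\end{bmatrix}.$$

We claim no new idea for this result. The proof in Appendix C combines the coordinates of the source paper, which build on Fukumizu & Amari (2000), with a Taylor expansion as in Wu et al. (2019).

## 5 Conclusion & Future Directions

Damping and averaging have separate causes, and only averaging depends on the symmetry of the teacher. The argument of Appendix B.1.2 applies unchanged to any softplus teacher with positive outgoing weights and arbitrary incoming vectors, and gives $\|w\|^2\le\max_iw\cdot v_i$ at every critical point. We have not addressed uniqueness of the norm $r$ for $k\ge2$, nor the norm bound for sigmoid and tanh, which the source paper observes numerically.

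## References

Anonymous. Towards a complete theory of neural networks with few neurons. Manuscript under double-blind review, n.d.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327, 2000.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4:69–72, 1958.

B. Şimşek, A. Bendjeddou, W. Gerstner, and J. Brea. Should under-parameterized student networks copy or average teacher weights? *Advances in Neural Information Processing Systems*, 36, 2023. arXiv:2311.01644.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

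L. Wu, D. Wang, and Q. Liu. Splitting steepest descent for growing neural architectures. *Advances in Neural Information Processing Systems*, 32, 2019.

## A General Properties of the Potential

**Lemma A.1.** *For softplus and ReLU, and any $r>0$,*
$$c(0)=\frac14,\qquad 0<c'(u)\le\frac1{2\pi\sqrt{1-u^2}}\quad\text{for }|u|<1 .$$

*Proof.* The value $c(0)$ follows from independence and $\sigma'(t)+\sigma'(-t)=1$. Let $\varphi_u$ be the joint density of $(z,y)$. It satisfies $\partial_u\varphi_u=\partial_z\partial_y\varphi_u$, because both operators multiply its Fourier transform $e^{-(s^2+2ust+t^2)/2}$ by $-st$. Integrating by parts in each variable gives
$$c'(u)=\iint\varphi_u(z,y)\;r\sigma''(rz)\,dz\;\sigma''(y)\,dy .$$
Both $r\sigma''(rz)\,dz$ and $\sigma''(y)\,dy$ are probability measures (point masses at $0$ for ReLU), and $0<\varphi_u\le1/(2\pi\sqrt{1-u^2})$. ∎

## B Proofs for the One-Neuron Network

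### B.1 Proof of Theorem 3.1 for Softplus

We use Lemma A.1 and one helper lemma, which is proved in B.1.5.

#### B.1.1 The Critical Point Equations

Let $(w,a)$ be a critical point, with residual $D(x)=a\sigma(w\cdot x)-f^*(x)$. Since $\sigma>0$, the equation $\partial_aL=0$ forces $a>0$. Hence
$$\langle D(x)\sigma(w\cdot x)\rangle=0,\qquad\langle D(x)\sigma'(w\cdot x)\,x\rangle=0. \tag{2}$$
Gaussian integration by parts turns the second equation into
$$\lambda w=\sum_{i=1}^k\langle\sigma'(w\cdot x)\sigma'(v_i\cdot x)\rangle\,v_i,\qquad\text{where }\lambda=\langle a\sigma'(w\cdot x)^2+D(x)\sigma''(w\cdot x)\rangle .$$
Every coefficient in the sum is positive. So $\lambda\neq0$, and $w$ is a non-zero vector in the span of the $v_i$, with
$$\sum_iu_i^2=1,\qquad c(u_i)=\lambda r\,u_i>0\quad\text{for all }i. \tag{3}$$
In particular, the $u_i$ all have the same sign.

#### B.1.2 Bound on the Norm

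Put $z=w\cdot x/r$. Then $v_i\cdot x=u_iz+\xi_i$, where $\xi_i$ is a centered Gaussian independent of $z$. Define
$$\rho(z)=\sum_{i=1}^k\frac{\langle\sigma(u_iz+\xi_i)\rangle_{\xi_i}}{\sigma(rz)},\qquad q(t)=\frac{t\sigma'(t)}{\sigma(t)} .$$
The conditional mean of $D$ given $z$ is $(a-\rho(z))\sigma(rz)$. Taking the dot product of the second equation in (2) with $w$, we obtain
$$\big\langle(\rho(z)-a)\,\sigma(rz)^2\big\rangle=0,\qquad\big\langle(\rho(z)-a)\,q(rz)\,\sigma(rz)^2\big\rangle=0 .$$
By the first equation and continuity, $\rho(z_0)=a$ for some $z_0$. Subtracting $q(rz_0)$ times the first equation from the second gives
$$\big\langle(\rho(z)-\rho(z_0))\,(q(rz)-q(rz_0))\,\sigma(rz)^2\big\rangle=0. \tag{4}$$
The function $q$ is increasing by Lemma B.1(i). Therefore *$\rho$ is neither increasing nor decreasing*, since otherwise the integrand would have one strict sign for all $z\ne z_0$.

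If every $u_i$ were less than $r$, then $\rho$ would be decreasing by Lemma B.1(ii). Hence
$$0<r\le\max_iu_i, \tag{5}$$
and by (3) all the $u_i$ are positive.

#### B.1.3 Equality of the Similarities

Suppose $0<u_i<u_j$. By (3) and the mean value theorem, some $s\in(u_i,u_j)$ satisfies $c'(s)=\lambda r=c(u_i)/u_i$. Since $1-s^2>1-u_j^2\ge u_i^2$, Lemma A.1 gives
$$\frac1{4u_i}\le\frac{c(u_i)}{u_i}=c'(s)\le\frac1{2\pi\sqrt{1-s^2}}\le\frac1{2\pi u_i}.$$
This contradicts $2\pi>4$. So every $u_i$ equals $u=1/\sqrt k$, which is the formula for $w$, and (5) becomes $r\le1/\sqrt k$.

#### B.1.4 The Outgoing Weight and the Case $k=1$

By convexity, $\sigma(v_i\cdot x)\ge\sigma(rz)+((u-r)z+\xi_i)\sigma'(rz)$. Inserting this into the first equation of (2) gives
$$(a-k)\langle\sigma(rz)^2\rangle\ge k(u-r)\langle z\,\sigma(rz)\sigma'(rz)\rangle .$$
The last average is positive, because $\sigma\sigma'$ is increasing and $z$ is symmetric. As $u\ge r$, we get $a\ge k$.

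For $k=1$ we have $w=rv_1$ with $r\le1$, and $\rho(z)=\sigma(z)/\sigma(rz)$. If $r<1$, Lemma B.1(ii) with $(r,1,0)$ in place of $(u,r,\xi)$ shows that $1/\rho$ is decreasing, which (4) forbids. So $r=1$, and $a=\rho(z_0)=1$. Conversely, $(v_1,1)$ has zero loss and is therefore critical. ∎

#### B.1.5 Helper Lemma

**Lemma B.1.** *The softplus has the following properties.*

*(i) The function $q(t)=t\sigma'(t)/\sigma(t)$ satisfies $q'>0$ on $\mathbb R$.*

*(ii) Let $r>0$ and $u<r$, let $\xi$ be a centered Gaussian (possibly zero), and put $m(z)=\langle\sigma(uz+\xi)\rangle_\xi$. Then $m(z)/\sigma(rz)$ is decreasing in $z$.*

*Proof.* We have $\sigma'=\psi(\sigma)$ with $\psi(s)=1-e^{-\beta s}$. Since $\psi$ is strictly concave and $\psi(0)=0$, the ratio $\psi(s)/s$ is decreasing for $s>0$. Hence $\ell=\sigma'/\sigma$ is positive and decreasing.

(i) For $t\le0$, we have $q'=\ell+t\ell'>0$. For $t>0$, the bounds $\sigma>t$ and $\sigma'<1$ give $q<1$, so $q'=\ell\,(1-q)+t\sigma''/\sigma>0$.

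(ii) If $u\le0$, then $m$ is positive and non-increasing, and the claim follows. If $u>0$, compare logarithmic derivatives:
$$\frac{m'}m=u\,\frac{\langle\psi(\sigma(uz+\xi))\rangle_\xi}m\ \le\ u\,\frac{\psi(m)}m\ \le\ u\,\ell(uz)\ <\ r\,\ell(rz)=\frac d{dz}\log\sigma(rz).$$
The first inequality is Jensen's for $\psi$. The second uses $m\ge\sigma(uz)$, which is Jensen's for $\sigma$. The third holds because $\frac d{ds}\big(s\,\ell(sz)\big)=q'(sz)>0$. ∎

The proof of Theorem 3.1 is now complete.

**Remark B.2.** The minimum of $L$ is attained. For each $w$, let $a(w)>0$ solve the first equation of (2), so that it minimizes $L(w,\cdot)$. The radial derivative of $L(w,a(w))$ is $-2a(w)/r$ times the left side of (4). For $r>1$ the function $\rho$ is decreasing, so this derivative is positive. It therefore suffices to minimize over the compact ball $\|w\|\le1$.

### B.2 Proof of Proposition 3.2

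Integration by parts as in Lemma A.1 gives $\partial_ug(r,1,u)=rc(u)$. The KKT conditions for (1) are therefore
$$ar\,c(u_i)=\nu u_i,\qquad\nu\ge0,\qquad\nu(1-\|u\|^2)=0 .$$
A minimizer exists and satisfies them. The function $c$ is positive on $[-1,1]$, except that $c(-1)=0$ for ReLU, where we assumed $k\geq2$. So at any solution some $c(u_i)$ is positive, whence $\nu>0$ and $\|u\|=1$. Every $u_i$ is non-zero since $c(0)>0$, and has the sign of $a$. It remains to show that the $u_i$ are equal.

*Softplus and ReLU.* For $a>0$, the argument of B.1.3 applies with $\nu/(ar)$ in place of $\lambda r$. For $a<0$, the increasing function $c$ meets the decreasing line $s\mapsto\nu s/(ar)$ at most once.

*Sigmoid and tanh.* Euler's product for $\cosh$ gives $\tanh'(t)=\prod_{n\ge1}(1+\gamma_nt^2)^{-2}$ with $\gamma_n=((n-\frac12)\pi)^{-2}$. This equals $\langle e^{-Tt^2}\rangle_T$, where $T=\sum_n\gamma_n(E_n+E_n')$ and the $E_n,E_n'$ are independent standard exponentials. The derivative of the sigmoid is $\frac14\tanh'(t/2)$, which has the same form up to a constant factor, with $T/4$ in place of $T$.

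Let $T'$ be an independent copy of $T$. Evaluating the Gaussian integral shows that, up to a positive constant,
$$\frac{c(s)}{|s|}=\big\langle(As^2-Bs^4)^{-1/2}\big\rangle_{T,T'},\qquad A=(1+2r^2T)(1+2T')>B=4r^2TT'\ge0 .$$
Suppose $u_i^2<u_j^2$. In passing from $s=u_i$ to $s=u_j$, the quantity $As^2-Bs^4$ grows by $(u_j^2-u_i^2)\big(A-B(u_i^2+u_j^2)\big)>0$. So $c(u_i)/|u_i|>c(u_j)/|u_j|$, although both equal $\nu/(|a|r)$. This is a contradiction. ∎

### B.3 Proof of Corollary 3.3 for ReLU

Let $S=\sum_ih(u_i)\ge0$. By homogeneity,
$$L=h(1)\Big(ar-\frac S{h(1)}\Big)^2-\frac{S^2}{h(1)}+kh(1)+k(k-1)h(0).$$
So a global minimum has $ar=S/h(1)$ and maximizes $S$. The unique maximizer is $u_i=1/\sqrt k$, by Proposition 3.2 if $k\ge2$ and because $h$ is increasing if $k=1$. Substituting $S=kh(1/\sqrt k)$ gives both formulas. ∎

## C Proof of Theorem 4.1

Let $\theta'$ be a parameter of the original network, with $j$-th neuron $(w,a)$. Parameterize the wider network by $(\theta',p,b)$, replacing that neuron with
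$$\big(w+(1-\mu)p,\ \mu a-b\big)\qquad\text{and}\qquad\big(w-\mu p,\ (1-\mu)a+b\big).$$
This linear change of coordinates is invertible for every $\mu$, and the split point is $(\theta,0,0)$. Let $\varepsilon=\|(\theta'-\theta,p,b)\|$. For fixed $x$, the first-order terms in $(p,b)$ cancel, and the output of the wider network is
$$f(x|\theta')+\tfrac12\mu(1-\mu)\,a_j\,\sigma''(w_j\cdot x)(p\cdot x)^2-b\,\sigma'(w_j\cdot x)(p\cdot x)+o(\varepsilon^2).$$
Up to $o(\varepsilon^2)$, its cost is thus the cost of $f(x|\theta')$ plus the dot product of $e(x)$ with the two quadratic terms. Reading off the Hessian for each $x$ and averaging gives $\operatorname{diag}(\nabla^2L(\theta),M)$ in the coordinates $(\theta',p,b)$. By Sylvester's law of inertia, an invertible linear change of coordinates preserves the eigenvalue signs. ∎
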